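# How Many Teachers Does Continual Distillation Need? Tight Recovery Guarantees With $k$ Stored Checkpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continual distillation preserves old tasks by matching the outputs of earlier models. Its two standard forms keep either the latest model or one teacher per task. We ask what can be achieved with $k$ stored checkpoints, and answer this for nonlinear regression with $T$ dependent tasks. Let $D$ be the least integer with $\binom{k+D}{k}\ge T$. Under the best prespecified retention schedule, the worst-case average error exceeds the single-task rate by the factor $\min\{1,k/D\}\,4^D$, up to absolute constants. Thus one checkpoint loses about $4^T$ and two lose about $4^{\sqrt{2T}}$. A polynomial loss takes $\Omega(\log T)$ checkpoints, and a bounded loss takes $T^{\Omega(1)}$. The lower bound allows data-dependent weights and, up to factors polynomial in $T$ and logarithmic in the other parameters, holds for a single ReLU neuron. Choosing the checkpoints from the data does not remove the growth: on one instance, every schedule loses $\exp(\Omega(T^{1/k}))$.

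## 1 INTRODUCTION

A common way to limit forgetting in continual learning (CL) is to penalize disagreement with an earlier model, called a teacher. Some methods use the latest checkpoint as the teacher (Li and Hoiem, 2017; Rebuffi et al., 2017). Others use, for each old task, the outputs or the snapshot saved when that task was learned (Buzzega et al., 2020; Meng et al., 2026). Michel et al. (2024) identify the number of teachers as a practical obstacle: one per task is expensive, while a single teacher must carry the whole history.

Peng et al. (2026) prove a recovery guarantee for both choices over general nonlinear classes. They obtain the same bound for the two, and its control of task $t$ weakens by the factor $4^{T-t}$. They leave the improvement of this factor open. We view their two regularizers as the endpoints $k=1$ and $k=T-1$ of a broader question: *if only $k$ checkpoints can be stored, which should be kept, and what error results?*

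**Importance of Teacher Lineage.** Two examples suggest what the answer depends on.

**Example 1.** Suppose a teacher has error $z$ on an old task. Students with errors $0$ and $2z$ pay the same distillation penalty, whatever its weight. If the class contains nothing between them, the noise of the new task can break the tie in favor of $2z$. One generation then multiplies the squared error by four.

**Example 2.** With one checkpoint, task 1 passes through $T-1$ generations. With two, split the tasks into blocks of length $\sqrt T$. Let one checkpoint teach the finished blocks and the other teach the current block. No task now passes through more than $2\sqrt T$ generations.

**Main Results.** We show that the effect in Example 1 can occur at every generation, and that optimizing Example 2 gives the exact rate. Define

$$D_k(t):=\min\Big\{d\ge0:\binom{k+d}{k}\ge t\Big\},\qquad \Phi_k(T):=\frac1T\sum_{t=1}^T4^{D_k(t)}.\tag{1}$$

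Let $m$ be the sample size per task, $\nu^2$ the noise level, and $H$ the entropy of the class.

- An explicit schedule with $k$ checkpoints has average error $O(\Phi_k(T)\nu^2H/m)$ (Section 3.2).
- Every prespecified schedule has worst-case error $\Omega(\Phi_k(T)\nu^2H/m)$, even if teachers are averaged with data-dependent weights. The same growth occurs for one ReLU neuron (Section 3.3).
- Data-dependent schedules that distill every old task have worst-case error at least $c\exp(cT^{1/k})\nu^2H/m$ (Section 3.4).

## 2 PROBLEM SETUP

### 2.1 Data Model, Checkpoints, and Distillation

**Data Model.** We use the model of Peng et al. (2026):

$$y_t=f^*(x_t)+v_t\in\mathbb R^{d_y},\qquad x_t=g_t(x_1,\dots,x_{t-1}),$$

where the maps $g_t$ are deterministic. Starting from i.i.d. inputs $x_{11},\dots,x_{1m}$ gives $m$ trajectories, and task $t$ has samples $(x_{ti},y_{ti})_{i\in[m]}$. After learning task $t$, we draw an independent, uniformly random set $\mathcal R_t\subset[m]$ of size $n$. The inputs it indexes are kept as *anchors*. Write

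$$\|h\|_t^2=\mathbb E\|h(x_t)\|_2^2,\quad \|h\|_{t,m}^2=\frac1m\sum_{i\in[m]}\|h(x_{ti})\|_2^2,\quad \|h\|_{t,n}^2=\frac1n\sum_{i\in\mathcal R_t}\|h(x_{ti})\|_2^2 .$$

**Checkpoints.** A *$k$-schedule* lists the checkpoints $K_s$ available while task $s$ is learned. It satisfies

$$K_1=\emptyset,\qquad K_{s+1}\subset K_s\cup\{s\},\qquad |K_s|\le k.$$

The model $\hat f_s$ minimizes, over a class $\mathcal F$,

$$J_s(f):=\frac1m\sum_{i\in[m]}\|f(x_{si})-y_{si}\|_2^2+\sum_{r\in K_s}\sum_{t\le r}\beta_{s,r,t}\,\|f-\hat f_r\|_{t,n}^2,\tag{2}$$

with weights $\beta_{s,r,t}\ge0$. Any stored checkpoint may thus teach any task it has seen, and a task may have several teachers. Both regularizers of Peng et al. are special cases.

A *run* is a choice of schedule, weights and minimizers. It is *$B$-bounded* if $\sum_{r,t}\beta_{s,r,t}\le B$ for all $s$. We study the unweighted error

$$\mathcal E_s:=\frac1s\sum_{t\le s}\|\hat f_s-f^*\|_t^2.$$

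### 2.2 Motivation and Context

**CL Context.** Task dependency makes checkpoints a natural unit of memory. When the $g_t$ are known, as for permuted images, all old inputs can be recomputed from those of task 1. What accumulates is information about labels. Caching teacher outputs does not avoid this cost, since the known guarantees need at least as many anchors per task as there are parameters.

Chen et al. (2022) prove memory lower bounds for noiseless CL. Our obstacle is different: anchors are free here, and without noise one checkpoint reproduces all their labels.

**Recursive Training Context.** Work on model collapse studies training on the outputs of earlier models (Bertrand et al., 2024; Dohmatob et al., 2024). Barzilai and Shamir (2025) construct families on which iterated maximum likelihood fails although a single fit is consistent. These papers fix the pattern of reuse, whereas we optimize it under a budget.

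**Data Structure Context.** Our schedule is the binomial scheme of Bentley and Saxe (1980), which also appears in automatic differentiation (Griewank, 1992). Losing a constant factor per merge is familiar from upper bounds in streaming clustering (Guha et al., 2003). We do not claim this combinatorics as new. Our contribution is to show that it determines the statistical error of (2), from below as well as from above.

## 3 THEORETICAL CONTRIBUTIONS

### 3.1 Notations and Technical Assumptions

Throughout, $T\ge2$, $k\ge1$, $B\ge1$, $\nu>0$ and $D:=D_k(T)$. The letters $c,C$ denote positive absolute constants. We assume that minimizers exist and are measurable.

**Assumption 1.** Given the inputs, the noise vectors within each task are independent and satisfy $\mathbb E e^{\langle u,v_{ti}\rangle}\le e^{\nu^2\|u\|_2^2/2}$ for all $u$.

**Assumption 2.** We have $f^*\in\mathcal F$, and $\mathbb E\|(f-f^*)(x_t)\|_2^4\le\kappa^2\|f-f^*\|_t^4<\infty$ for all $f\in\mathcal F$ and all $t$.

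**Assumption 3.** There are $H\ge1$, a set $\mathcal N\subset\mathcal F$ with $\ln|\mathcal N|\le H$, and a function $b$ with $\mathbb E\,b(x_1)^2\le\varepsilon^2:=\nu^2/(m^2d_y)$, such that every $f\in\mathcal F$ has an $f'\in\mathcal N$ with $\|f(x_t)-f'(x_t)\|_2\le b(x_1)$ for all $t$ and $x_1$.

A finite class satisfies Assumption 3 with $b=0$. For $p$ parameters, the assumptions of Peng et al. give $H=\tilde O(p)$. In their notation, take a fine $\epsilon$-net of $\Theta$, a large $r_x$, and $b(x)=K_GL_{\mathcal F}\epsilon+2L_G(\|x\|_2-r_x)_+$.

### 3.2 Recovery Guarantee: The Binomial Schedule

Consider the infinite ordered tree whose root has rank $k$, and in which a node of rank $j$ has children of ranks $j,j-1,\dots,1$ from left to right. Keep its first $T$ nodes in breadth-first order, and number them $1,\dots,T$ in postorder. Let $I_s$ be the subtree rooted at $s$, and let $\mathrm{ch}(s)$ be the children of $s$. Each checkpoint is kept until its parent has been trained:

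$$K_s=\{r<s:\ \mathrm{parent}(r)\ge s\}.$$

Checkpoint $r\in K_s$ teaches exactly the tasks in $I_r$. It has weight $1$ if $r\in\mathrm{ch}(s)$ and weight $\eta_s$ otherwise, where

$$V_s=1+4\sum_{r\in \mathrm{ch}(s)}U_r,\quad U_s=\Big(1+\frac1D\Big)V_s,\quad O_s=\sum_{r\in K_s\setminus \mathrm{ch}(s)}U_r,\quad \eta_s=\frac{V_s}{4DO_s}.\tag{3}$$

The weight $\eta_s$ is needed only when $O_s>0$. All these choices depend only on $k$ and $T$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\delta\in(0,1)$, and $n\ge8\kappa^2(H+\ln(T/\delta))$. The method above uses a $k$-schedule. There is an event $\mathcal G$ of probability at least $1-\delta$ such that*

$$\mathbb E[\mathcal E_T\mathbf 1_{\mathcal G}]\le C\,\Phi_k(T)\frac{\nu^2H}{m},\qquad \max_{s\le T}\mathbb E[\mathcal E_s\mathbf 1_{\mathcal G}]\le C\,D\,4^D\frac{\nu^2H}{m}.$$

**Size of the Amplification.** Lemma 6 shows that $\Phi_k(T)\asymp\min\{1,k/D\}4^D$. This gives the following regimes.

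| Checkpoints $k$ | Amplification $\Phi_k(T)$ |
|---|---|
| $1$ | $(4^T-1)/(3T)$ |
| $2$ | $\Theta(4^{\sqrt{2T}}/\sqrt T)$ |
| fixed | $\Theta_k\big(4^{(k!\,T)^{1/k}}/T^{1/k}\big)$ |
| $\Theta(\log T)$ | $T^{\Theta(1)}$ |
| at least $(d!\,T)^{1/d}$ | at most $4^d$ |

**Remark 1.** For the unweighted error, the noise term in Theorem 2 of Peng et al. becomes $\tilde O(4^T\nu^2p/n)$ for either regularizer. Theorem 1 gives $\tilde O(4^T\nu^2p/(Tm))$ for the latest-model regularizer and $\tilde O(\nu^2p/m)$ for the per-task regularizer. Their bound holds with high probability for fixed anchors, while ours is in expectation for random anchors. The one-step inequality with factor 4 that we use is theirs.

### 3.3 Lower Bound 1: Data-Dependent Weights

**Theorem 2.** *Let $H\ge C\ln T$ and $m\ge n\ge CH$. For every $k$-schedule and every $B$, there is an instance satisfying Assumptions 1–3 with $\kappa^2=3$ on which, with probability at least $1-e^{-cH}$, every $B$-bounded run with that schedule has*

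$$\mathcal E_T\ge c\,\Phi_k(T)\frac{\nu^2H}{m}.$$

*The inputs and noise are Gaussian, each task permutes the coordinates of the previous one, and $\mathcal F$ is a set of at most $e^H$ linear predictors.*

The event covers all runs simultaneously, so the weights may depend on the data and even on $f^*$. The constant $c$ does not depend on $B$, so every fixed choice of weights is covered. Theorems 1 and 2 therefore match up to absolute constants. All predictors in the instance have $\|f\|_t\le1$ once $m\ge25B4^D\nu^2H$.

**The Two Standard Regularizers.** For $k=1$, the proof gives error at least $c\,4^T\nu^2H/m$ on task 1. The exponential factor of Peng et al. is thus unavoidable for the latest-model regularizer. By Theorem 1, it disappears for the per-task regularizer.

**Role of the Function Class.** For convex classes, one checkpoint suffices to attain $O(\nu^2H/m)$ (Remark 2 in Appendix A). However, the lower bound does not need a class tailored to the schedule.

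**Corollary 1.** *There is $p\le T^C$ such that the following holds for*

$$\mathcal F=\{x\mapsto\max(0,\langle\theta,x\rangle):\ \theta\in\mathbb R^p,\ \|\theta\|_2=1\}$$

*and $m\ge n\ge p^2$. For every $k$-schedule and every $B$, there are tasks satisfying Assumptions 1–3 with $\kappa\le T^C$ and $H\le T^C\ln(mB)$ on which, with probability at least $0.9$, every $B$-bounded run with that schedule has $\mathcal E_T\ge c\,\Phi_k(T)\nu^2/m$.*

Some inputs in this construction have very large norm. Their effect is included in the stated bounds on $\kappa$ and $H$.

### 3.4 Lower Bound 2: Data-Dependent Schedules

The instance in Theorem 2 depends on the schedule. A learner might hope to avoid it by choosing checkpoints at random, or after looking at the data. Call a run *complete* if $\sum_r\beta_{s,r,t}>0$ for all $t<s$, so that no old task is left out. The method of Theorem 1 is complete.

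**Theorem 3.** *Let $H\ge CT^2$ and $m\ge n\ge1$. For every $k$ and $B$, there is a single instance satisfying Assumptions 1–3 with $\kappa=1$ on which, with probability at least $1-e^{-cH}$, every complete $B$-bounded run with any $k$-schedule has*

$$\mathcal E_T\ge c\,\exp\Big(\frac{T^{1/k}}{350}\Big)\frac{\nu^2H}{m}.$$

Since $\Phi_k(T)\le4^{kT^{1/k}}$, the optimal amplification for fixed $k$ remains $\exp(\Theta(T^{1/k}))$.

The difficulty in the proof is that the class must contain the students of all schedules, including students with a short lineage and a small error on any given task. We mark each model's error with its training time and generation. A student is closest to its teachers when it copies their marks, and only a later generation is able to do so.

## 4 CONCLUSION

The worst-case error of continual distillation grows by a factor of four for each generation between a task and the final model. With $k$ checkpoints, the binomial schedule minimizes the resulting average among prespecified schedules.

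Our lower bounds concern global minimizers of (2), and not every algorithm with the same memory. They do not cover replay of true labels, teachers formed by averaging parameters, or distillation on the current task's inputs. For data-dependent schedules, the upper and lower exponents differ by a factor $O(k)$, and closing this gap remains open.

## A Proof of Theorem 1

By Lemma 4, the sets $K_s$ form a $k$-schedule, and the sets $I_r$ with $r\in K_s$ partition $[s-1]$. Put $h_s=\hat f_s-f^*$ and

$$M_s=\sup_{f\in\mathcal F}\big\{4\langle v_s,f-f^*\rangle_{s,m}-\|f-f^*\|_{s,m}^2\big\}.$$

Expand $J_s(\hat f_s)\le J_s(f^*)$, use $2\langle h_s,h_r\rangle\le\frac12\|h_s\|^2+2\|h_r\|^2$, and multiply by two. This gives

$$\|h_s\|_{s,m}^2+\sum_{r,t}\beta_{s,r,t}\|h_s\|_{t,n}^2\le M_s+4\sum_{r,t}\beta_{s,r,t}\|h_r\|_{t,n}^2.\tag{4}$$

Since $\mathcal R_s$ is drawn after $\hat f_s$, we have $\mathbb E\|h_s\|_{s,n}^2=\mathbb E\|h_s\|_{s,m}^2$. By Lemma 1 below, $\mathbb EM_s\le\mu:=21\nu^2H/m$. Define

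$$E_s=\sum_{t\in I_s}\mathbb E\|h_s\|_{t,n}^2,\qquad E_s'=\sum_{t\in[s]\setminus I_s}\mathbb E\|h_s\|_{t,n}^2.$$

Suppose $E_r\le\mu U_r$ for all $r<s$. Then (3) and (4) give

$$E_s+\eta_sE_s'\le\mu(V_s+4\eta_sO_s)\le\mu U_s,$$

where the terms with $\eta_s$ are absent if $O_s=0$. By induction, $E_s\le\mu U_s$ and $E_s'\le4(D+1)\mu O_s$ for all $s$.

Let $\ell(t,s)\le D$ be the depth of $t$ below $s$. Unrolling (3) gives

$$U_s=\sum_{t\in I_s}(1+1/D)^{\ell(t,s)+1}4^{\ell(t,s)}\le4\sum_{t\in I_s}4^{\ell(t,s)}.$$

By Lemma 4, $E_T\le4\mu T\Phi_k(T)$. For $r<T$ we have $\ell(t,r)\le D-1$, so $U_r\le4^D|I_r|$. Hence $E_s+E_s'\le4(D+1)4^D\mu s$ for every $s$. Finally, Lemma 1 gives

$$\mathbb E[\mathcal E_s\mathbf 1_{\mathcal G}]\le\frac5s(E_s+E_s')+10\varepsilon^2,$$

and both claims follow. ∎

The next lemma is the usual offset argument (Liang et al., 2015; Peng et al., 2026). In its empirical norms, $b$ is evaluated at the points $x_{1i}$.

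**Lemma 1.** *Under the conditions of Theorem 1, $\mathbb EM_s\le21\nu^2H/m$. Moreover, on an event $\mathcal G$ of probability at least $1-\delta$, all $f\in\mathcal F$ and $t\le T$ satisfy*

$$\|f-f^*\|_t^2\le5\big(\|f-f^*\|_{t,n}^2+\|b\|_{t,n}^2+\varepsilon^2\big).$$

*Proof.* Write $h=f-f^*$ and $h'=f'-f^*$. Since $\|h\|_{s,m}^2\ge\frac12\|h'\|_{s,m}^2-\|b\|_{s,m}^2$,

$$M_s\le\max_{f'\in\mathcal N}\big\{4\langle v_s,h'\rangle_{s,m}-\tfrac12\|h'\|_{s,m}^2\big\}+4\|v_s\|_{s,m}\|b\|_{s,m}+\|b\|_{s,m}^2.$$

By Assumption 1, each variable $Z$ in the maximum satisfies $\mathbb Ee^{mZ/(16\nu^2)}\le1$. The maximum therefore has mean at most $16\nu^2H/m$. The remaining terms have mean at most $4\nu\sqrt{d_y}\,\varepsilon+\varepsilon^2\le5\nu^2/m$.

For the average $\bar Z$ of $n$ i.i.d. nonnegative variables, Chernoff's method with $e^{-u}\le1-u+u^2/2$ gives

$$\mathbb P(\bar Z<\mathbb EZ/2)\le \exp\big(-n(\mathbb EZ)^2/(8\mathbb EZ^2)\big).$$

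By Assumption 2 and a union bound, with probability at least $1-\delta$ we have $\|h'\|_t^2\le2\|h'\|_{t,n}^2$ for all $f'\in\mathcal N$ and all $t$. On this event, $\|h\|_t\le\sqrt2\|h\|_{t,n}+\sqrt2\|b\|_{t,n}+\varepsilon$. Apply Cauchy–Schwarz. ∎

**Remark 2.** If $\mathcal F$ is convex, optimality along the segment from $\hat f_s$ to $f^*$ gives

$$\langle h_s-v_s,h_s\rangle_{s,m}+\sum_{r,t}\beta_{s,r,t}\langle h_s-h_r,h_s\rangle_{t,n}\le0.$$

This implies (4) with $1$ in place of $4$. For $k=1$ we then get $E_s\le E_{s-1}+\mu$, and hence average error $O(\nu^2H/m)$.

## B Proof of Theorem 2

Given a schedule, draw an edge $r\to s$ whenever $r\in K_s$. For $t\le s$, let $\mathrm{dist}(t,s)$ be the directed distance, possibly infinite, and put $d(t,s)=\min\{D,\mathrm{dist}(t,s)\}$.

**The Instance.** Set

$$q=\lfloor H\rfloor,\qquad \sigma=\nu/\sqrt m,\qquad \rho=\sigma\sqrt q/8,\qquad A=40\cdot2^D\sqrt B\,\rho.$$

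An input consists of $T$ blocks, each with coordinates $0,\dots,q$. Let $x_1=(u,0,\dots,0)$ with $u\sim N(0,I_{q+1})$. Each task shifts the blocks cyclically, so $x_t$ has $u$ in block $t$. The noise is independent $N(0,\nu^2)$, and $f^*=0$.

For $j\in[T]$ and $w\in\{\pm\rho/\sqrt q\}^q$, let $f_{j,w}$ be the linear predictor whose $t$-th block is

$$\begin{cases}(a_{j,t},0)\ \text{ with }a_{j,t}=2^{d(t,j)}\rho/8,&t<j,\\ (\rho/4,w),&t=j,\\ (A,0),&t>j.\end{cases}$$

Let $\mathcal F_j=\{f_{j,w}\}_w$ and $\mathcal F=\{0\}\cup\bigcup_j\mathcal F_j$. Then $|\mathcal F|\le1+T2^q\le e^H$, and Gaussianity gives $\kappa^2=3$.

**The Good Event.** Given the noise, $\frac1m\sum_iv_{si}u_i=\sigma_s\omega_s$, where $\sigma_s=\frac1m(\sum_iv_{si}^2)^{1/2}$ and $\omega_s$ is standard Gaussian. By Lemma 7 and a union bound, the following hold with probability at least $1-e^{-cH}$.

- **(G1)** The empirical second-moment matrix $G$ of the $u_i$, over $[m]$ or over any $\mathcal R_t$, satisfies $\|G-I\|\le1/9$.
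- **(G2)** For all $s$, we have $\sigma/2\le\sigma_s\le2\sigma$, $|\omega_{s,0}|\le\sqrt q$, and $\sum_{l=1}^q|\omega_{s,l}|\ge q/2$.

On this event, Lemma 2 below gives $\hat f_T\in\mathcal F_T$. Thus $\|\hat f_T\|_t^2\ge4^{d(t,T)}\rho^2/64$ for every $t$. By Lemma 5, $\mathcal E_T\ge\Phi_k(T)\rho^2/64$. ∎

**Lemma 2.** *Assume (G1) and (G2), and let the weights be $B$-bounded. Suppose $\hat f_s\in\mathcal F$ and $J_s(\hat f_s)\le\min_{\mathcal F}J_s+\rho^2/2$ for all $s$. Then $\hat f_s\in\bigcup_{j\ge s}\mathcal F_j$ for all $s$.*

*Proof.* We use induction on $s$. Choose $w$ to have the signs of $\omega_{s,1},\dots,\omega_{s,q}$. We first compare $f_{s,w}$ with $0$.

By (G2), $\langle(\rho/4,w),\omega_s\rangle\ge\rho\sqrt q/4$. The current task therefore contributes at most

$$\tfrac{10}9\cdot\tfrac{17}{16}\rho^2-\sigma\rho\sqrt q/4<-0.8\rho^2$$

to $J_s(f_{s,w})-J_s(0)$.

Next fix $r\in K_s$ and $t\le r$. By induction, $\hat f_r\in\mathcal F_j$ for some $j\ge r$. Let $z$ be its $t$-th block, and let $G$ be the matrix for $\mathcal R_t$. This pair contributes

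$$\beta_{s,r,t}\big(a_{s,t}^2G_{00}-2a_{s,t}(Gz)_0\big),$$

which is nonpositive if $a_{s,t}\le2(Gz)_0/G_{00}$. We check this in two cases.

- If $j>t$, then $(Gz)_0/G_{00}=a_{j,t}$. By Lemma 5, $d(t,s)\le d(t,r)+1\le d(t,j)+1$, so $a_{s,t}\le2a_{j,t}$.
- If $j=t$, then $r=t$, so $d(t,s)=1$ and $a_{s,t}=\rho/4$. By (G1), $(Gz)_0/G_{00}\ge\rho/4-(\rho/9)/(8/9)=\rho/8$.

Hence $J_s(f_{s,w})<J_s(0)-0.8\rho^2$, and so $J_s(\hat f_s)<J_s(0)$.

It remains to exclude $f\in\mathcal F_j$ with $j<s$. Its $s$-th block is $(A,0)$, so the current task contributes at least $\frac89A^2-32\rho A\ge A^2/3$ to $J_s(f)-J_s(0)$. Each teacher block used in $J_s$ has squared norm at most $4^D\rho^2/2$. The regularizer therefore contributes at least $-B4^D\rho^2=-A^2/1600$. Thus $J_s(f)>J_s(0)$. ∎

## C Proof of Corollary 1

By scaling, assume $\nu=1$. Take the instance of Appendix B with $q=\lceil C_0\ln T\rceil$ for a large constant $C_0$, and with $3B$ in place of $B$. List its class as $\phi_1=0,\phi_2,\dots,\phi_p$. Put $Q=2^TBm$ and $\Lambda=Q^{C_1T}$, where the constant $C_1$ is chosen last. The implicit constants below do not depend on $C_1$.

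**The Tasks.** Let $f_\theta$ denote the neuron, and let $f^*=f_{e_1}$. With probability $1/2$, a trajectory is *regular*. It then has Gaussian noise and inputs

$$\tilde x_t=(L+\phi_j(x_t))_{j\le p},\qquad L=\max_{j,t'}|\phi_j(x_{t'})|.$$

Otherwise it is a noiseless *probe*. Its input is the same in every task and is uniform on $\{-\Lambda e_1,\dots,-\Lambda e_p,\Lambda\mathbf 1\}$.

The first input determines the type of the trajectory and, in the regular case, the vector $u$. So the maps $g_t$ exist. The difference $f_{e_j}-f^*$ equals $\phi_j(x_t)$ on regular inputs and vanishes on probes.

**Rounding.** Let $\Lambda\Delta(\theta)$ be the largest absolute error of $f_\theta$ on a probe. We claim that

$$\min_j\|\theta-e_j\|_2\le18p\,\Delta(\theta).\tag{5}$$

This is trivial if $\Delta\ge1/(9p)$. Otherwise, $\theta_j\ge-\Delta$ and $\sum_j\theta_j\le1+\Delta$ give $\|\theta\|_1\le1+3p\Delta$. Since $1\le\|\theta\|_\infty\|\theta\|_1$, some coordinate has $\theta_j\ge1-3p\Delta$. Then $\|\theta-e_j\|_1\le9p\Delta$, which proves (5).

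**Reduction.** By Lemma 7 and Chernoff bounds, the following hold with probability at least $0.9$:

- every probe occurs in the sample;
- at least a third of the sample, and of each anchor set, is regular;
- (G1) and (G2) hold for averages over the regular trajectories;
- all regular inputs and noise values have norm $Q^{O(1)}$.

The regular part of $J_s$ is then $Q^{O(1)}$-Lipschitz in the parameters of the student and of the teachers. Let $e_{j(s)}$ be a basis vector nearest to $\hat\theta_s$, and put $\pi_s=\Lambda\Delta(\hat\theta_s)$. Comparing $\hat\theta_s$ with $e_{j(s)}$ and using (5) gives

$$\pi_s^2/m\le B\max_{r<s}\pi_r^2+Q^{O(1)}\pi_s/\Lambda,$$

where an empty maximum is zero. Hence $\pi_s\le\sqrt{mB}\max_{r<s}\pi_r+Q^{O(1)}/\Lambda$, and so $\pi_s\le Q^{O(T)}/\Lambda$.

Replace every $\hat\theta_s$ by $e_{j(s)}$, both as student and as teacher. For large $C_1$, this changes the attained objective, and the objective at each $e_j$, by at most $\rho^2/12$.

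Let $m'\ge m/3$ be the number of regular trajectories. On the basis vectors, the new objective is $m'/m$ times an objective of Appendix B on those trajectories, with $3B$-bounded weights. The functions $\phi_{j(s)}$ thus minimize the latter to within $\rho^2/2$. Lemma 2 gives $\phi_{j(T)}\in\mathcal F_T$, so

$$\|f_{e_{j(T)}}-f^*\|_t^2\ge4^{d(t,T)}\rho^2/128.$$

Rounding changes each population norm by at most $Q^{O(T)}/\Lambda\le\rho/100$. Lemma 5 now gives the lower bound.

**The Assumptions.** Let $e_j$ be nearest to an arbitrary $\theta$. By (5) and the size of $\Lambda$,

$$\|f_\theta-f_{e_j}\|_{L^4}\le2\Lambda\Delta(\theta)\le2\sqrt{2(p+1)}\,\|f_\theta-f^*\|_t.$$

The variable $f_{e_j}-f^*$ is a Gaussian times an independent fair Bernoulli variable, so its $L^4$ norm is at most twice its $L^2$ norm. The triangle inequality gives $\kappa\le Cp$. A net of the sphere at scale $Q^{-O(1)}/\Lambda$ gives $H\le CpT\ln Q\le T^C\ln(mB)$. ∎

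## D Proof of Theorem 3

**The Instance.** Let $q=\lfloor H\rfloor$ and $\sigma=\nu/\sqrt m$. Let $x_t=\xi e_t\in\mathbb R^T$, where $\xi$ is a uniform sign. Predictors have the form $x\mapsto Wx$, the true predictor is $0$, and the noise is $N(0,\nu^2I)$. Every empirical or population norm on task $t$ equals the Euclidean norm of the column $W_t$. In particular, $\kappa=1$.

The output space is $\mathcal V\oplus\mathbb R^q$. Here $\mathcal V$ has an orthonormal basis consisting of $u_*$ and the vectors $u_{j,d}$ with $j\in[T]$ and $-1\le d\le D$. Thus $\dim\mathcal V\le2T^2$. Set

$$\alpha=\frac1{8k},\quad\gamma=k\alpha^2=\frac1{64k},\quad\lambda=1+\gamma,\quad P=\frac8\gamma,\quad\epsilon^2=\frac{\sigma^2q}{32(P+1)}.$$

For $0\le d\le D$ and $S\subset[j-1]$ with $|S|\le k$, define a vector of *level* $d$ by

$$a(j,d,S)=\epsilon\lambda^d\Big(\sqrt P\,u_*+u_{j,d}+\alpha\sum_{r\in S}u_{r,d-1}\Big).$$

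The set $\mathcal F_j$ consists of the matrices with the following columns.

- Each column $t<j$ is any $a(j,d,S)$, chosen separately for each $t$.
- Column $j$ is $a(j,0,\emptyset)+w$ with $w\in\{\pm\sigma/2\}^q$. We assign it level $0$.
- Each column $t>j$ is $Au_*$, where $A$ is chosen below.

Let $\mathcal F=\{0\}\cup\bigcup_j\mathcal F_j$. Its size is at most $1+T2^q(T2^T)^T\le e^H$.

Write $\psi(a,z)=\|a\|_2^2-2\langle a,z\rangle$ and $\bar v_s=\frac1m\sum_i\xi_iv_{si}\sim N(0,\sigma^2I)$. Then

$$J_s(W)-J_s(0)=\psi(W_s,\bar v_s)+\sum_{r,t}\beta_{s,r,t}\,\psi(W_t,\hat W^{(r)}_t),$$

where $\hat W^{(r)}$ is the matrix of $\hat f_r$.

**The Good Event.** By Lemma 7, with probability at least $1-e^{-cH}$ the following holds for all $s$. The $\mathcal V$-part of $\bar v_s$ has squared norm at most $\sigma^2q/16$, and its $\mathbb R^q$-part has $\ell_1$ norm at least $\sigma q/2$. Let $w_s\in\{\pm\sigma/2\}^q$ have the signs of the latter part. Then

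$$\psi(a(s,0,\emptyset)+w_s,\bar v_s)\le-\frac{\sigma^2q}8<-\frac{\sigma^2q}{16}\le\min_{a\in\mathcal V}\psi(a,\bar v_s).\tag{6}$$

Indeed, $w_s$ contributes at most $-\sigma^2q/4$. The vector $a(s,0,\emptyset)$ contributes at most $2\epsilon^2(P+1)+\sigma^2q/16=\sigma^2q/8$.

**Induction.** On this event, fix any complete $B$-bounded run, and define $d(t,s)$ from its schedule as in Appendix B. We show that $\hat W^{(s)}\in\mathcal F_s$, and that each of its columns $t\le s$ has level at least $d(t,s)$.

For $t<s$, every teacher column $\hat W_t^{(r)}$ has level at least $d(t,r)\ge d(t,s)-1$. Apply Lemma 3 below with $d=d(t,s)-1$. It shows that $a(s,d(t,s),K_s)$ has negative $\psi$ against every teacher column. Together with (6), this gives $\min_{\mathcal F_s}J_s<J_s(0)$.

Suppose $W\in\mathcal F_j$ with $j<s$. The current task contributes at least $A^2-A\sigma\sqrt q/2$. The regularizer contributes at least $-BR^2$, where $R$ bounds the norms of all columns other than $Au_*$. Since $R$ depends on neither $A$ nor the run, we may fix $A$ so that the sum is positive. Then $W$ is not a minimizer.

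Suppose $W\in\mathcal F_j$ with $j>s$. In each column $t<s$, replace $a(j,d,S)$ by $a(s,d,S\cap[s-1])$. This preserves the inner products with teachers and does not increase the norm. Replace column $s$ by $a(s,0,\emptyset)+w_s$, and the later columns by $Au_*$. The result lies in $\mathcal F_s$ and is strictly better by (6).

Hence $\hat W^{(s)}\in\mathcal F_s$. Within $\mathcal F_s$ the columns are optimized separately, and each old column has positive total weight. Lemma 3 therefore excludes all levels below $d(t,s)$ in column $t$. This completes the induction.

**The Error.** A column of level $d$ has squared norm at least $\lambda^{2d}\sigma^2q/32$, and $\lambda^2\ge e^\gamma$. By Lemma 5,

$$\mathcal E_T\ge\frac{\sigma^2q}{32\,T}\sum_{t\le T}e^{D_k(t)/(64k)}.$$

The bound $\binom{k+d}k\le(e(k+d)/k)^k$ gives $D_k(t)/k\ge T^{1/k}/(2e)-1$ for $t\ge T/2$. Since $128e<350$, the theorem follows. ∎

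**Lemma 3.** *Let $0\le d<D$ and $a^+=a(s,d+1,K_s)$. Let $z$ have $\mathcal V$-part $a(r,\ell,S)$ with $r\in K_s$ and $\ell\ge d$. If $a'=0$, or $a'=a(s,d',S')$ with $d'\le d$, then $\psi(a^+,z)<\psi(a',z)$.*

*Proof.* Since $r<s$, for every level $i$ we have

$$\langle a(s,i,S'),z\rangle=\epsilon^2\lambda^{i+\ell}\big(P+\alpha\mathbf 1\{\ell=i-1,\ r\in S'\}+\alpha^2|S\cap S'|\,\mathbf 1\{\ell=i\}\big).$$

Put $Y=\lambda^{\ell-d}$. Put $X=\lambda^{d'-d}$, or $X=0$ if $a'=0$. In units of $\epsilon^2\lambda^{2d}$,

$$\psi(a',z)\ge(P+1)X^2-2PXY-2\gamma\mathbf 1\{\ell=d\},$$

$$\psi(a^+,z)\le(P+1+\gamma)\lambda^2-2P\lambda Y-2\alpha\mathbf 1\{\ell=d\}.$$

Let $\tau=\lambda-X\ge\gamma$. Using $2\alpha=16\gamma$ and $\lambda^2<1.1$, we obtain

$$\psi(a',z)-\psi(a^+,z)\ge\tau\big[P\tau-4+2P(Y-\lambda)\big]-1.1\gamma+14\gamma\mathbf 1\{\ell=d\}.$$

If $\ell>d$, then $Y\ge\lambda$ and $P\tau\ge8$, so the first term is at least $4\gamma$. If $\ell=d$, the first term is $\tau(P\tau-20)\ge-100/P=-12.5\gamma$. The difference is positive in both cases. ∎

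## E Auxiliary Lemmas

Lemmas 4 and 5 are versions of the classical binomial counting argument. We prove them in the form needed here.

**Lemma 4.** *The construction of Section 3.2 is a $k$-schedule. The sets $I_r$ with $r\in K_s$ partition $[s-1]$. The depths of the nodes, in increasing order, are $D_k(1),\dots,D_k(T)$.*

*Proof.* Clearly $K_{s+1}\subset K_s\cup\{s\}$. By the postorder numbering, $K_s$ consists of the children of $s$ and the left siblings of $s$ and of its ancestors. A node of rank $j'$ whose parent has rank $j$ has $j-j'$ left siblings. These counts sum to $k-\mathrm{rank}(s)$, and $s$ has at most $\mathrm{rank}(s)$ children. Hence $|K_s|\le k$.

For $t<s$, the labels increase along the path from $t$ to the root, so exactly one node of this path lies in $K_s$. This gives the partition.

Nodes of depth $d$ in the infinite tree correspond to nonincreasing sequences in $[k]^d$. There are $\binom{k+d-1}d$ of them, and hence $\binom{k+d}k$ nodes of depth at most $d$. ∎

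**Lemma 5.** *For any $k$-schedule, $\mathrm{dist}(t,s)$ is nondecreasing in $s\ge t$. At most $\binom{k+d}k$ tasks have $\mathrm{dist}(t,T)\le d$. Consequently, the $i$-th smallest of the numbers $d(t,T)$ is at least $D_k(i)$.*

*Proof.* Let $t<s\le s'$. Any path from $t$ to $s'$ has an edge $r\to r'$ with $r<s\le r'$. A discarded checkpoint never returns, so $r\in K_s$. This proves monotonicity.

For the count, use induction on $k+d$. The count is $1$ if $k=0$, $d=0$ or $K_T=\emptyset$. Otherwise let $r=\min K_T$.

For $t\le r$, monotonicity gives $\mathrm{dist}(t,T)\ge\mathrm{dist}(t,r)+1$. So at most $\binom{k+d-1}k$ of these tasks are counted. Paths starting from $t>r$ use only checkpoints after $r$, and these form a $(k-1)$-schedule because $r$ is stored throughout. So at most $\binom{k+d-1}{k-1}$ of those tasks are counted. The two bounds sum to $\binom{k+d}k$. ∎

**Lemma 6.** *We have $(k!\,T)^{1/k}-k\le D<(k!\,T)^{1/k}$ and*

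$$\tfrac18\min\{1,k/D\}\,4^D\le\Phi_k(T)\le\tfrac43\min\{1,k/D\}\,4^D.$$

*Proof.* The first claim follows from

$$\frac{D^k}{k!}\le\binom{k+D-1}k<T\le\binom{k+D}k\le\frac{(k+D)^k}{k!}.$$

Each value of $D_k(t)$ with $t\le T$ occurs at most $\binom{k+D-1}D<kT/D$ times. Summing a geometric series, and using $\Phi_k(T)\le4^D$, gives the upper bound.

The number of $t$ with $D_k(t)\le D-2$ is $\frac{D-1}{k+D-1}\binom{k+D-1}k$. Hence a fraction at least $k/(k+D)$ of the terms in (1) are at least $4^{D-1}$. This gives the lower bound. ∎

**Lemma 7** (Wainwright, 2019, Theorems 6.1 and 2.26). *The empirical second-moment matrix of $N\ge Cd$ independent standard Gaussian vectors in $\mathbb R^d$ is within $1/9$ of the identity in operator norm, with probability at least $1-2e^{-cN}$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.*
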